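\documentclass[11pt,reqno]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{geometry}
\newcommand{\R}{\mathbb R}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\var}{\operatorname{var}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\eqd}{\stackrel{d}{=}}
\newtheorem{theorem}{Theorem}

\begin{document}

\title{\Large\bf The price of broader power:\\
least favourable weights for combined logrank tests}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A superiority test for two-sample survival data can be directed against all
mixtures of $m$ pre-chosen hazard directions. We study what this breadth costs
in the worst case. The setting is local asymptotic power, with non-negative,
linearly independent weights and independent right censoring that may differ
between the groups. For the best attainable test, orthogonal weights are shown
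to be least favourable for every $m$. For the wild bootstrap projection test of
Ditzhaus and Pauly the same holds exactly if $m\le3$, which includes its default
version, and up to an error of order $m^{-1/2}$ in power for general $m$. If $m$
tends to infinity after the sample size, the worst-case number of patients grows
like $\sqrt m$ for both tests. We find both constants. In this limit the
projection test needs about $39\%$ more patients than the best test.
\end{abstract}

\section{Introduction}

When a trial with a survival endpoint is planned, it is rarely known whether the
treatment will act early, late or uniformly in time. Each weighted logrank test
is asymptotically optimal for one such pattern \citep{Gill} and may do badly for
the others. This has led to tests that combine several weights, for example
linearly \citep{Gastwirth}. Building on \cite{BN}, \cite{BJMP} project the
empirical hazard difference onto the cone spanned by $m$ weights. \cite{DP}
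calibrate this test by a wild bootstrap and prove that it is asymptotically
admissible on the cone.

No test has high power in all directions \citep{Janssen}, and both \cite{DF} and
\cite{DP} warn that adding weights can flatten the power curve. Admissibility
does not say by how much. Three questions thus remain for the planner of a trial.
\begin{enumerate}
\item[1.] What power can be guaranteed against all mixtures of $m$ weights,
whatever the weights and the censoring distributions are?
\item[2.] What does the projection test guarantee?
\item[3.] How far apart are these two answers?
\end{enumerate}
In the limit, the projection test is the likelihood ratio test for a normal mean
in a cone \citep{Bartholomew,Kudo}. For general cones, \cite{Perlman} bounded its
null distribution and \cite{Praestgaard} showed that it beats the chi-square
test. \cite{WWG} found its detection radius up to constant factors, together with
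minimax lower bounds, and \cite{HSS} gave a normal approximation of its power in
terms of two moments that depend on the cone. Optimal combination of
\emph{independent} statistics is treated by \cite{vZO} and \cite{IS}. As far as
we know, none of these results identifies the worst case among the cones generated
by $m$ non-negative weights.

This paper takes up the three questions. The only structure we use is that
logrank statistics with non-negative weights are non-negatively correlated.
First, every power function available for $m$ independent statistics can be
matched, up to an arbitrarily small error, for any $m$ such weights. This reduces
Question~1 exactly to the independent case (Section~\ref{sec:best}). Second, the
worst-case power of the projection test is given by an explicit formula, exactly
for $m\le3$ and within $O(m^{-1/2})$ in general (Section~\ref{sec:proj}). Whether
the error term can be dropped for $m\ge4$ is left open. Third, we compute both
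answers as $m\to\infty$ and find that they differ by a constant factor
(Section~\ref{sec:many}). Section~\ref{sec:num} turns the formula for $m\le 3$
into sample sizes.

All results concern local alternatives and the limit $n\to\infty$ with $m$ fixed.
Limits in $m$ are taken afterwards. The proofs are collected in the appendix.

\section{Two-sample survival set-up}\label{sec:setup}

Let the survival times $T_{j,i}\sim F_j$ and censoring times $C_{j,i}\sim G_j$
$(j=1,2;\ i=1,\dots,n_j)$ be independent with continuous distribution functions,
and put $n=n_1+n_2$. We observe the minimum of each pair and its censoring status.
Write $Y_j$ and $\widehat A_j$ for the at-risk process and the Nelson--Aalen
estimator of group $j$. Their pooled versions are $Y$ and $\widehat A$, and
$\widehat F$ is the pooled Kaplan--Meier estimator. The hypothesis $F_1=F_2$ is
tested against $F_1\ge F_2$, $F_1\ne F_2$, at a fixed level $\alpha\in(0,1/2)$.

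A \emph{weight} is a continuous function $w:[0,1]\to[0,\infty)$ of bounded
variation. Given weights $w_1,\dots,w_m$, the vector $\mathbf T_n$ of logrank
statistics and its covariance estimator $\widehat\Sigma_n$ have the entries
\begin{align*}
T_n(w_r)&=\Bigl(\frac n{n_1n_2}\Bigr)^{1/2}\int w_r(\widehat F(t-))
\frac{Y_1Y_2}{Y}(t)\dd(\widehat A_1-\widehat A_2)(t),\\
(\widehat\Sigma_n)_{rs}&=\frac n{n_1n_2}\int (w_rw_s)(\widehat F(t-))
\frac{Y_1Y_2}{Y}(t)\dd\widehat A(t).
\end{align*}
Fix a continuous distribution function $F_0$ with cumulative hazard $A_0$. The
following assumptions are in force throughout.
\begin{enumerate}
\item[(A1)] $n_1/n\to\kappa\in(0,1)$ and $\int\psi\dd F_0>0$, where, with $0/0=0$,
\[
\psi=\frac{(1-G_1)(1-G_2)}{\kappa(1-G_1)+(1-\kappa)(1-G_2)}.
\]
\item[(A2)] The weights are linearly independent on $[0,\varepsilon]$ for each
$\varepsilon\in(0,1)$.
\end{enumerate}
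We call $(F_0,G_1,G_2,\kappa)$ a \emph{configuration}. It determines the inner
product $\langle v,w\rangle=\int(vw)(F_0)\psi\dd F_0$, its norm $\|\cdot\|$, and the
matrix $\Sigma=(\langle w_r,w_s\rangle)_{r,s}$. This matrix belongs to the set
$\mathcal P$ of positive definite $m\times m$ matrices with non-negative entries.

For $b\in[0,\infty)^m$ let $w_b=\sum_rb_rw_r$, and let $E_{n,b}$ denote expectation
when group $j$ has the cumulative hazard
\[
A_{j,n}(t)=\int_0^t\Bigl[1+\frac{(-1)^{j+1}}{n_j}
\Bigl(\frac{n_1n_2}n\Bigr)^{1/2}w_b(F_0)\Bigr]\dd A_0 .
\]
The projection statistic is $S(\mathbf T_n,\widehat\Sigma_n)$, where
$S(x,\Gamma)=\sup_{a\ge0}(2a^Tx-a^T\Gamma a)$. We use three known facts, see
\citet[Theorems 1, 3 and 6 and the proof of Theorem 4]{DP}.
\begin{enumerate}
\item[(F1)] Under $E_{n,b}$, $\widehat\Sigma_n\to\Sigma$ in probability and
$\mathbf T_n\to\mathbf T\sim N(\Sigma b,\Sigma)$ in distribution.
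\item[(F2)] The experiments converge to $\{N(\Sigma b,\Sigma):b\ge0\}$. Hence, along
a subsequence, the power functions of any test sequence converge pointwise to that
of a test in this limit experiment \citep[Theorem 62.3]{Strasser}.
\item[(F3)] Put $S_b=S(\mathbf T,\Sigma)$ and let $q>0$ satisfy $P(S_0>q)=\alpha$.
The power of the wild bootstrap projection test converges to $\pi(b)=P(S_b>q)$.
\end{enumerate}
If $w_b$ were known, its own logrank test would attain the optimal power
$\Phi(\|w_b\|-z_{1-\alpha})$, where $z_\gamma=\Phi^{-1}(\gamma)$. So $\|w_b\|$ is the
natural effect size. For a given small hazard difference, $\|w_b\|^2$ is proportional
to the number of patients.

\section{Least favourable weights}

Let $Z=(Z_1,\dots,Z_m)^T$ be standard normal. We write $|\cdot|$ for the Euclidean
norm, $x_+=\max(x,0)$, and $\le_{st}$ for the usual stochastic order. Tests may be
randomized. Our reference point is the \emph{orthogonal problem} $\Sigma=I$, in which
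$Z+\theta$ is observed and $\theta=0$ is tested against $\theta\ge0$. It is
approached by weights whose supports hardly overlap.

\subsection{The best attainable power}\label{sec:best}

To a mixture $w_b$ we assign the point $g_\Sigma(b)\in[0,\infty)^m$ with coordinates
\[
g_\Sigma(b)_r=\sqrt{b_r(\Sigma b)_r}\qquad(r=1,\dots,m).
\]
The inequality of the arithmetic and geometric means gives
$2g_\Sigma(a)_rg_\Sigma(b)_r\le a_r(\Sigma b)_r+b_r(\Sigma a)_r$. Therefore
\begin{equation}\label{eq:g}
|g_\Sigma(b)|^2=b^T\Sigma b=\|w_b\|^2,\qquad
g_\Sigma(a)^Tg_\Sigma(b)\le a^T\Sigma b\qquad(a,b\ge0).
\end{equation}
Thus $g_\Sigma$ keeps the size of each alternative and moves the alternatives apart.
This can only make them harder to detect jointly.

\begin{theorem}[Comparison with the orthogonal problem]\label{thm:transfer}
Let $\varphi:\R^m\to[0,1]$ be measurable with $E\varphi(Z)\le\alpha$, and let
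$\varepsilon>0$. There are tests $\varphi_n$, given by one fixed function of
$(\mathbf T_n,\widehat\Sigma_n)$, such that for all weights and configurations
satisfying (A1) and (A2)
\[
\lim_n E_{n,0}\varphi_n\le\alpha\quad\text{and}\quad
\lim_n E_{n,b}\varphi_n\ge E\varphi\bigl(Z+g_\Sigma(b)\bigr)-\varepsilon
\quad\text{for all }b\ge0 .
\]
\end{theorem}

In the limit experiment with known $\Sigma$ one can take $\varepsilon=0$. The proof
combines \eqref{eq:g} with the convexity inequality of \cite{Kahane} and a minimax
argument. It does not give the test in closed form.

Sometimes a rotation would do. If the cone of alternatives fits into an
$m$-dimensional orthant, $\varphi$ can be applied to orthogonalized statistics, in the
spirit of \cite{TGG}. This is always possible for $m\le4$ \citep{MM}, but not for
$m=5$. Take two groups of two and three weights such that two weights overlap exactly
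when they lie in different groups. Non-negative vectors with the same Gram matrix need
a separate coordinate for each of the six overlapping pairs. The obstruction persists
under small perturbations of the weights, so it also occurs under (A2).

For $\Delta>0$ let
\[
P_m(\Delta)=\sup_{\varphi:\,E\varphi(Z)\le\alpha}\ \
\inf_{\theta\ge0,\ |\theta|\ge\Delta}E\varphi(Z+\theta)
\]
be the maximin power in the orthogonal problem. It is the answer to Question~1.

\begin{theorem}[Sharp maximin bound]\label{thm:maximin}
Let $m\ge1$ and $\Delta,\varepsilon>0$.

(a) For any $m$ weights satisfying (A2) there are tests which, in every
configuration, have asymptotic level at most $\alpha$ and asymptotic power at least
$P_m(\Delta)-\varepsilon$ whenever $b\ge0$ and $\|w_b\|\ge\Delta$.

(b) For every configuration there are $m$ positive polynomial weights satisfying (A2)
with the following property. If $\limsup_nE_{n,0}\varphi_n\le\alpha$ for some tests
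$\varphi_n$, then $\liminf_nE_{n,b}\varphi_n\le P_m(\Delta)+\varepsilon$ for some
$b\ge0$ with $\|w_b\|\ge\Delta$.
\end{theorem}

\subsection{The projection test}\label{sec:proj}

The projection test is a specific test, so Theorem~\ref{thm:transfer} does not apply
to it. Placing its cone inside an orthant would not suffice either, since the
statistic and its critical value change together. We therefore begin with the null
distribution. In the orthogonal problem it is the law of
\[
S^\perp=\sum_{r=1}^m(Z_r)_+^2\ \sim\ \sum_{k=0}^m\binom mk2^{-m}\chi^2_k ,
\]
where $\chi_0^2$ is the point mass at zero. Let $c_m$ be its $(1-\alpha)$-quantile.

\begin{theorem}[Null distribution]\label{thm:null}
Let $\Sigma\in\mathcal P$.

(a) $S_0\le_{st}S^\perp$. In particular, $q\le c_m$.

(b) $\var S_0\le\var S^\perp=5m/4$.

(c) If $m\le3$, then $S^\perp\eqd S_0+W$ for some $W\ge0$ independent of $S_0$.
\end{theorem}

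By part (a), $c_m$ is an asymptotically valid critical value that needs no
resampling. Without the sign condition on $\Sigma$ one has to use the much larger law
$\frac12\chi^2_{m-1}+\frac12\chi^2_m$ of \cite{Perlman}. Parts (b) and (c) say that
$S_0$ is also less spread out than $S^\perp$. The spread is what matters for power,
because an alternative adds at least an independent amount to the statistic. For
$\Delta\ge0$ define
\[
\lambda_k=e^{-\Delta^2/2}\sum_{j\ge k}(-1)^{j-k}\frac{\Delta^jE|Z_1|^j}{j!}
\qquad(k=0,1,\dots).
\]

\begin{theorem}[Effect of a local alternative]\label{thm:add}
The $\lambda_k$ form a probability distribution. Let
$N_\Delta\sim\sum_k\lambda_k\chi^2_k$ be independent of $Z$ and $S_0$. Then
$(Z_1+\Delta)_+^2\eqd(Z_1)_+^2+N_\Delta$. Moreover, for all $m$, all
$\Sigma\in\mathcal P$ and all $b\ge0$ with $\|w_b\|=\Delta$,
\[
S_0+N_\Delta\le_{st}S_b .
\]
\end{theorem}

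Now let
\[
p_m(\Delta)=P\Bigl((Z_1+\Delta)_+^2+\sum_{r=2}^m(Z_r)_+^2>c_m\Bigr)
\]
be the power of the projection test in the orthogonal problem when one weight carries
the whole effect. Let $\pi_m(\Delta)$ be the infimum of $\pi(b)$ over all choices of
$m$ weights, all configurations, and all $b\ge0$ with $\|w_b\|\ge\Delta$.

\begin{theorem}[Worst-case power of the projection test]\label{thm:proj}
Assume (A1) and (A2).

(a) If $m\le3$, then $\pi_m(\Delta)=p_m(\Delta)$ for all $\Delta>0$.

(b) There is a constant $K_\alpha$, depending only on $\alpha$, such that for all $m$
and all $\Delta>0$
\[
p_m(\Delta)-K_\alpha m^{-1/2}\le\pi_m(\Delta)\le p_m(\Delta).
\]
\end{theorem}

\subsection{Many weights}\label{sec:many}

Put $\nu=\min_{x>0}(e^x-1)/x^2=1.544\ldots$

\begin{theorem}[Sharp constants]\label{thm:many}
Fix $t>0$ and let $\Delta_m^2=t\sqrt m$. As $m\to\infty$,
\[
P_m(\Delta_m)\to\Phi\bigl(t\sqrt\nu-z_{1-\alpha}\bigr),\qquad
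\pi_m(\Delta_m)\to\Phi\bigl(t\sqrt{4/5}-z_{1-\alpha}\bigr).
\]
\end{theorem}

The first limit concerns independent statistics only. It is obtained by the method of
two-point priors and exponential test statistics of \cite{IS}, and we include the short
proof for completeness. What is new is its meaning, through Theorem~\ref{thm:maximin},
for arbitrary non-negative weights.

To guarantee a power $\gamma\in(\alpha,1)$ for large $m$, the best test thus needs
$\Delta^2\sim(z_{1-\alpha}+z_\gamma)\sqrt{m/\nu}$, while the projection test needs
$\Delta^2\sim(z_{1-\alpha}+z_\gamma)\sqrt{5m/4}$. The ratio of the two worst-case
sample sizes tends to $\sqrt{5\nu/4}\approx1.39$. This answers Question~3 for large $m$.

\section{Numerical illustration}\label{sec:num}

Table~\ref{tab} evaluates Theorem~\ref{thm:proj}(a). Its entries are rounded solutions
of $P(S^\perp>c_m)=0.05$ and $p_m(\Delta)=0.8$, obtained by one-dimensional numerical
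integration.

\begin{table}[ht]
\centering
\caption{Worst case of the projection test at level $5\%$ and power $80\%$. The sample
size factor is $\Delta^2/(z_{0.95}+z_{0.8})^2$.}\label{tab}
\begin{tabular}{ccccc}
\hline
$m$ & $c_m$ & $\Delta$ & sample size factor & Pitman efficiency\\
\hline\hline
1 & 2.71 & 2.49 & 1.00 & 1.00\\
2 & 4.23 & 2.80 & 1.26 & 0.79\\
3 & 5.43 & 2.99 & 1.44 & 0.69\\
\hline
\end{tabular}
\end{table}

The last row covers the weights $1$, $(1-x)^4$ and $x^4$ recommended by \cite{DP}.
Against any mixture of them, and under any censoring allowed by (A1), the test
asymptotically needs at most about $44\%$ more patients than the logrank test that
knows the mixture. No smaller figure holds for all triples of weights. The same row
covers the projection test for the four common weights $1$, $x$, $1-x$ and $x(1-x)$,
since their cone is generated by the last three.

\section{Discussion and Outlook}

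Among non-negative weights, those that hardly overlap are the most expensive ones to
combine. We have proved this for the best attainable test and every $m$. For the
projection test we have proved it for $m\le3$, and approximately for large $m$. The
resulting bounds depend neither on the baseline distribution nor on the censoring, so
they are available before any data are seen.

We expect $\pi_m=p_m$ for every $m$ but have not proved it. The proof of
Theorem~\ref{thm:proj}(a) uses the decomposition in Theorem~\ref{thm:null}(c) and the
log-concavity of the mixing probabilities of $S_0$. The latter is now known in all
dimensions \citep{FW}, so only the decomposition, or a substitute for it, is missing.
It would also be useful to have a simple explicit test that attains the constant
$\sqrt\nu$ for all non-negative weights.

\begin{thebibliography}{99}\small
\bibitem[Bartholomew(1961)]{Bartholomew} Bartholomew, D.J. (1961). A test of
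homogeneity of means under restricted alternatives. \emph{J. Roy. Statist. Soc. B} 23,
239--281.
\bibitem[Behnen and Neuhaus(1989)]{BN} Behnen, K. and Neuhaus, G. (1989). \emph{Rank
Tests with Estimated Scores and Their Application}. Teubner.
\bibitem[Brendel et al.(2014)]{BJMP} Brendel, M., Janssen, A., Mayer, C.-D. and Pauly,
M. (2014). Weighted logrank permutation tests for randomly right censored life science
data. \emph{Scand. J. Stat.} 41, 742--761.
\bibitem[Ditzhaus and Friedrich(2018)]{DF} Ditzhaus, M. and Friedrich, S. (2018). More
powerful logrank permutation tests for two-sample survival data. arXiv:1807.05504.
\bibitem[Ditzhaus and Pauly(2018)]{DP} Ditzhaus, M. and Pauly, M. (2018). Wild
bootstrap logrank tests with broader power functions for testing superiority.
arXiv:1808.05627.
\bibitem[Fu and Wang(2026)]{FW} Fu, H. and Wang, S. (2026). Log-concavity of conic
intrinsic volumes. arXiv:2607.17278.
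\bibitem[Gastwirth(1985)]{Gastwirth} Gastwirth, J.L. (1985). The use of maximin
efficiency robust tests in combining contingency tables and survival analysis.
\emph{J. Amer. Statist. Assoc.} 80, 380--384.
\bibitem[Gill(1980)]{Gill} Gill, R.D. (1980). \emph{Censoring and Stochastic
Integrals}. Mathematisch Centrum, Amsterdam.
\bibitem[Goldstein et al.(2017)]{GNP} Goldstein, L., Nourdin, I. and Peccati, G.
(2017). Gaussian phase transitions and conic intrinsic volumes: Steining the Steiner
formula. \emph{Ann. Appl. Probab.} 27, 1--47.
\bibitem[Han et al.(2022)]{HSS} Han, Q., Sen, B. and Shen, Y. (2022). High-dimensional
asymptotics of likelihood ratio tests in the Gaussian sequence model under convex
constraints. \emph{Ann. Statist.} 50, 376--406.
\bibitem[Ingster and Suslina(2003)]{IS} Ingster, Yu.I. and Suslina, I.A. (2003).
\emph{Nonparametric Goodness-of-Fit Testing under Gaussian Models}. Springer.
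\bibitem[Janssen(2000)]{Janssen} Janssen, A. (2000). Global power functions of
goodness of fit tests. \emph{Ann. Statist.} 28, 239--253.
\bibitem[Kahane(1985)]{Kahane} Kahane, J.-P. (1985). Sur le chaos multiplicatif.
\emph{Ann. Sci. Math. Qu\'ebec} 9, 105--150.
\bibitem[Kud\^o(1963)]{Kudo} Kud\^o, A. (1963). A multivariate analogue of the
one-sided test. \emph{Biometrika} 50, 403--418.
\bibitem[Ledoux and Talagrand(1991)]{LT} Ledoux, M. and Talagrand, M. (1991).
\emph{Probability in Banach Spaces}. Springer.
\bibitem[Maxfield and Minc(1962)]{MM} Maxfield, J.E. and Minc, H. (1962). On the
matrix equation $X'X=A$. \emph{Proc. Edinburgh Math. Soc.} 13, 125--129.
\bibitem[Perlman(1969)]{Perlman} Perlman, M.D. (1969). One-sided testing problems in
multivariate analysis. \emph{Ann. Math. Statist.} 40, 549--567.
\bibitem[Praestgaard(2012)]{Praestgaard} Praestgaard, J. (2012). A note on the power
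superiority of the restricted likelihood ratio test. \emph{J. Multivariate Anal.} 104,
1--15.
\bibitem[Silvapulle and Sen(2005)]{SS} Silvapulle, M.J. and Sen, P.K. (2005).
\emph{Constrained Statistical Inference}. Wiley.
\bibitem[Strasser(1985)]{Strasser} Strasser, H. (1985). \emph{Mathematical Theory of
Statistics}. De Gruyter.
\bibitem[Tang et al.(1989)]{TGG} Tang, D.-I., Gnecco, C. and Geller, N.L. (1989). An
approximate likelihood ratio test for a normal mean vector with nonnegative components
with application to clinical trials. \emph{Biometrika} 76, 577--583.
\bibitem[van Zwet and Oosterhoff(1967)]{vZO} van Zwet, W.R. and Oosterhoff, J. (1967).
On the combination of independent test statistics. \emph{Ann. Math. Statist.} 38,
659--680.
\bibitem[Wei et al.(2019)]{WWG} Wei, Y., Wainwright, M.J. and Guntuboyina, A. (2019).
The geometry of hypothesis testing over convex cones: generalized likelihood ratio
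tests and minimax radii. \emph{Ann. Statist.} 47, 994--1024.
\end{thebibliography}

\appendix
\section{The Proofs}

Let $u_1,\dots,u_m$ be the columns of $\Sigma^{1/2}$, scaled to unit length. They are
linearly independent and satisfy $u_i^Tu_j\ge0$. Let $\mathcal C$ be the cone they
generate, $\Pi(x)$ the Euclidean projection of $x$ onto $\mathcal C$, and
$R(x)=x-\Pi(x)$. We use the following standard facts, see e.g.\ \cite{SS} and
\cite{GNP}. First,
\[
R(x)^T\Pi(x)=0,\quad R(x)^Ty\le0\ \ (y\in\mathcal C),\quad
\nabla|\Pi|^2=2\Pi,\quad\nabla|R|^2=2R .
\]
Second, $S_b\eqd|\Pi(Z+\theta)|^2$ with $\theta=\Sigma^{1/2}b\in\mathcal C$ and
$|\theta|=\|w_b\|$. Third, let $J(x)$ be the set of those $i$ for which $u_i$ has a
positive coefficient in $\Pi(x)$. Then $\Pi(x)$ is the orthogonal projection of $x$
onto the span of $\{u_i:i\in J(x)\}$, the set $J(x)$ is locally constant almost
everywhere, and
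\[
S_0\sim\sum_{k=0}^mv_k\chi^2_k,\qquad v_k=P(\#J(Z)=k)>0,\qquad
\sum_{k\text{ even}}v_k=\sum_{k\text{ odd}}v_k=\frac12 .
\]
Finally, $\theta\mapsto E\varphi(Z+\theta)$ is $1$-Lipschitz for every test $\varphi$,
and the set $\mathcal T$ of tests with $E\varphi(Z)\le\alpha$ is convex and weak$^*$
compact.

\subsection{Proof of Theorem \ref{thm:transfer}}

\emph{Known covariance.} Fix $\Gamma\in\mathcal P$. We claim that some
$\varphi_\Gamma\in\mathcal T$ satisfies
\begin{equation}\label{eq:known}
E\varphi_\Gamma(Z+\Gamma^{1/2}b)\ge E\varphi(Z+g_\Gamma(b))\qquad\text{for all }b\ge0.
\end{equation}
Take a finite set $B\subset[0,\infty)^m$ and probabilities $(\mu_b)_{b\in B}$. Put
$X_b=b^T\Gamma^{1/2}Z$ and $X'_b=g_\Gamma(b)^TZ$. The two mixture alternatives have the
likelihood ratios
\[
L=\sum_b\mu_be^{X_b-EX_b^2/2},\qquad L'=\sum_b\mu_be^{X'_b-E(X'_b)^2/2}.
\]
By \eqref{eq:g}, $EX'_aX'_b\le EX_aX_b$ for all $a,b\in B$. The inequality of
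\cite{Kahane} states that for centred Gaussian vectors with this ordering,
$E\Psi(L')\le E\Psi(L)$ for every convex $\Psi$ of at most polynomial growth. Let
$\varphi^*$ be the Neyman--Pearson test of size $\alpha$ for $L$, with threshold
$k\ge0$. Then
\[
E[\varphi^*(Z)L]=k\alpha+E(L-k)_+\ge k\alpha+E(L'-k)_+\ge E[\varphi(Z)L'].
\]
So for every $\mu$, some test in $\mathcal T$ satisfies \eqref{eq:known} on
$\mu$-average. By the minimax theorem, one test in $\mathcal T$ satisfies
\eqref{eq:known} for all $b\in B$. Each of these inequalities defines a weak$^*$ closed
subset of $\mathcal T$, and the claim follows by compactness.

\emph{Estimated covariance.} We may assume $\eta=\varepsilon/4<1$. Choose a continuous
$\xi:\R^m\to[0,1]$ that equals $1$ outside a ball and has $E\xi(Z)\le\eta\alpha$. Choose
$M$ such that $E\xi(Z+\theta)\ge1-\eta$ for $|\theta|>M$, and $\rho\in(0,1)$ with
$(1-\rho)M\le\eta$. The test
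\[
\widetilde\varphi_\Gamma(x)=E\varphi_\Gamma\bigl(\rho x+\sqrt{1-\rho^2}\,Z\bigr)
\]
is continuous, and $E\widetilde\varphi_\Gamma(Z+\theta)=E\varphi_\Gamma(Z+\rho\theta)$.

By uniform continuity on compact sets, each $\Gamma$ has a neighbourhood $U_\Gamma$ in
$\mathcal P$ such that
\[
|\Sigma^{1/2}b-\Gamma^{1/2}b|\le\eta,\qquad|g_\Sigma(b)-g_\Gamma(b)|\le\eta
\]
whenever $\Sigma\in U_\Gamma$, $b\ge0$ and $|\Sigma^{1/2}b|\le M$. Let $(\zeta_k)$ be a
locally finite continuous partition of unity on $\mathcal P$, with $\zeta_k$ supported
in some $U_{\Gamma_k}$. Define the continuous function
\[
h(x,\Sigma)=\max\Bigl\{\xi(x),\
(1-\eta)\sum_k\zeta_k(\Sigma)\widetilde\varphi_{\Gamma_k}(x)\Bigr\}.
\]
Then $Eh(Z,\Sigma)\le\eta\alpha+(1-\eta)\alpha=\alpha$. If $|\Sigma^{1/2}b|>M$, the
power of $h(\cdot,\Sigma)$ at $\Sigma^{1/2}b$ is at least $1-\eta$. Otherwise the
Lipschitz property and \eqref{eq:known} give, for each $k$ with $\zeta_k(\Sigma)>0$,
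\[
E\widetilde\varphi_{\Gamma_k}(Z+\Sigma^{1/2}b)
\ge E\varphi_{\Gamma_k}(Z+\Gamma_k^{1/2}b)-2\eta
\ge E\varphi(Z+g_\Sigma(b))-3\eta .
\]
In both cases the power is at least $E\varphi(Z+g_\Sigma(b))-\varepsilon$. Set
$\varphi_n=h(\widehat\Sigma_n^{-1/2}\mathbf T_n,\widehat\Sigma_n)$ if
$\widehat\Sigma_n\in\mathcal P$, and $\varphi_n=0$ otherwise. The entries of
$\widehat\Sigma_n$ are non-negative, so the first case has probability tending to one.
Now (F1) and the continuous mapping theorem finish the proof.\qed

\subsection{Proof of Theorem \ref{thm:maximin}}

(a) Apply Theorem~\ref{thm:transfer} with $\varepsilon/2$ to a test whose minimal power
is at least $P_m(\Delta)-\varepsilon/2$, and use $|g_\Sigma(b)|=\|w_b\|$.

(b) The image of $\psi\dd F_0$ under $F_0$ is a non-zero finite measure on $[0,1]$
without atoms. Hence there are $m$ continuous non-negative functions of norm one with
disjoint supports. Approximate them uniformly by positive polynomials and normalize.
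This gives weights whose Gram matrix $\Sigma$ has unit diagonal and is arbitrarily
close to $I$. Being linearly independent polynomials, they satisfy (A2).

By compactness of $\mathcal T$ there is a finite set
$B\subset\{b\ge0:|b|\ge\Delta\}$ such that every test in $\mathcal T$ has power below
$P_m(\Delta)+\varepsilon/2$ at some point of $B$. Choose the weights so that
$|\Sigma^{1/2}b-b|\le\varepsilon/2$ on $B$. By (F2), along a subsequence,
$E_{n,b}\varphi_n\to E\varphi(Z+\Sigma^{1/2}b)$ for some $\varphi\in\mathcal T$ and all
$b\ge0$. This limit is at most $P_m(\Delta)+\varepsilon$ for some $b\in B$. Finally,
$\|w_b\|^2=b^T\Sigma b\ge|b|^2\ge\Delta^2$.\qed

\subsection{Proof of Theorem \ref{thm:null}}

(a) On $\{b\ge0:b^T\Sigma b=1\}$ consider the processes $X_b=b^T\Sigma^{1/2}Z$ and
$X'_b=g_\Sigma(b)^TZ$. By \eqref{eq:g}, both have unit variance and $X$ has the larger
covariances. Slepian's inequality \citep{LT} gives $\sup_bX_b\le_{st}\sup_bX'_b$. Now
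$S_0\eqd(\sup_bX_b)_+^2$. Moreover $(\sup_bX'_b)_+^2\le S^\perp$, because $g_\Sigma(b)$
is a non-negative unit vector.

(b) Put $D=|R|^2$, so that $|\Pi(Z)|^2=|Z|^2-D(Z)$. The function $D$ is positively
homogeneous of degree two, and $|Z|$ is independent of $Z/|Z|$. Hence
$\operatorname{cov}(|Z|^2,D(Z))=2ED(Z)$ and
\begin{equation}\label{eq:var}
\var S_0=2m-4ED(Z)+\var D(Z)=2m-\bigl[E|\nabla D(Z)|^2-\var D(Z)\bigr].
\end{equation}
The gradient of $D$ is Lipschitz. Its Hessian is $2Q(x)$ almost everywhere, where
$Q(x)$ is the orthogonal projector onto $\{u_i:i\in J(x)\}^\perp$. Let
$Z^\rho=\rho Z+\sqrt{1-\rho^2}Z'$ with an independent copy $Z'$ of $Z$. Let $d_k$ be the
variance of the component of degree $k\ge1$ in the Hermite expansion of $D$. Then
\[
\var D(Z)=\sum_kd_k,\quad E|\nabla D(Z)|^2=\sum_kkd_k,\quad
4E\tr[Q(Z)Q(Z^\rho)]=\sum_{k\ge2}k(k-1)d_k\rho^{k-2}.
\]
So the bracket in \eqref{eq:var} equals
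$4\int_0^1\rho\,E\tr[Q(Z)Q(Z^\rho)]\dd\rho$.

The trace of a product of two orthogonal projectors is the squared Hilbert--Schmidt
norm of that product. It is thus at least the dimension of the intersection of their
ranges, which here is $m-\#(J(Z)\cup J(Z^\rho))$. If $i\in J(x)$, then
$u_i^Tx=u_i^T\Pi(x)>0$, since all $u_i^Tu_j$ are non-negative. Consequently
\[
E\tr[Q(Z)Q(Z^\rho)]\ge\sum_{i=1}^mP(u_i^TZ\le0,\ u_i^TZ^\rho\le0)
=m\Bigl(\frac14+\frac{\arcsin\rho}{2\pi}\Bigr).
\]
As $\int_0^1\rho\arcsin\rho\dd\rho=\pi/8$, the bracket is at least $3m/4$. This gives
$\var S_0\le5m/4=m\var[(Z_1)_+^2]$.

(c) For $m=1$ take $W=0$. Otherwise let $s\ge0$ and $y=\sqrt{1+s}$, so that
$Ee^{-sS_0/2}=\sum_kv_ky^{-k}$. The ratio
\[
H(s)=Ee^{-sS^\perp/2}\big/Ee^{-sS_0/2}
\]
is continuous with $H(0)=1$. By Bernstein's theorem it suffices to show that $H$ is
completely monotone.

Let $m=2$. The angle of $\mathcal C$ is at most $\pi/2$, so $v_2\le1/4\le v_0$. With
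$r=v_2/v_0\le1$ we get $4v_0H(s)=1+(1-r)/(y+r)$. This is completely monotone in $y$,
and hence in $s$, because $y$ is a Bernstein function of $s$.

Let $m=3$. We first prove
\begin{equation}\label{eq:v}
v_1\le3v_0,\qquad3v_3\le v_2 .
\end{equation}
Put $V_i=u_i^TZ$. The event $J(Z)=\{i\}$ means that $V_i>0$ and
$V_j-(u_i^Tu_j)V_i\le0$ for $j\ne i$. These differences are independent of $V_i$, so the
probability is unchanged if $V_i>0$ is replaced by $V_i<0$. The new event implies
$V_j\le0$ for all $j$, that is, $J(Z)=\emptyset$. Summing over $i$ gives the first
inequality.

For the second, let $\mathcal C_i$ be the face generated by the $u_j$ with $j\ne i$.
Write $u_i=\sigma e+f$, where $f$ lies in the plane of $\mathcal C_i$, $e$ is a unit
normal of that plane, and $\sigma>0$. Let $\widetilde Z$ be the component of $Z$ in the
plane. For $x\in\mathcal C_i$ and $t\ge0$ we have $x^Tf=x^Tu_i\ge0$, and thus
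$|x+tf|\ge|x|$. So shifting $\mathcal C_i$ by $tf$ does not increase its Gaussian
measure, and
\[
v_3=P\bigl(e^TZ>0,\ \widetilde Z\in\mathcal C_i+(e^TZ/\sigma)f\bigr)
\le\tfrac12P(\widetilde Z\in\mathcal C_i)
=P\bigl(J(Z)=\{1,2,3\}\setminus\{i\}\bigr).
\]
Summing over $i$ completes the proof of \eqref{eq:v}.

Put $a=(v_1-v_0)/v_0=(v_2-v_3)/v_0$ and $c=v_3/v_0$. Then \eqref{eq:v} reads
$0<2c\le a\le2$, and
\[
\sum_kv_ky^{3-k}=v_0(y+1)(y^2+ay+c),\qquad
8v_0H(s)=\frac{(y+1)^2}{y^2+ay+c}=:\Lambda(y).
\]
The denominator has no zeros with $\operatorname{Re}y\ge0$. Hence
$\zeta\mapsto\Lambda(\sqrt\zeta)-1$ is holomorphic and bounded on
$\mathbb C\setminus(-\infty,0]$, and it vanishes at infinity. Cauchy's formula on a
keyhole contour yields
\[
8v_0H(s)=1+\frac1\pi\int_0^\infty
\frac{-\operatorname{Im}\Lambda(\mathrm i\sqrt t)}{1+s+t}\dd t,\qquad
-\operatorname{Im}\Lambda(\mathrm i\sqrt t)
=\frac{\sqrt t\,[a-2c+(2-a)t]}{(c-t)^2+a^2t}\ge0 .
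\]
Thus $H$ is completely monotone.\qed

\subsection{Proof of Theorem \ref{thm:add}}

By Taylor's formula, $\sum_{j\ge k}(-1)^{j-k}x^j/j!\ge0$ for $x\ge0$. Hence
$\lambda_k\ge0$. Expand the likelihood ratio $e^{\Delta x-\Delta^2/2}$ in powers of $x$,
separately for $x\le0$ and $x>0$. This shows that $(Z_1+\Delta)_+^2$ is a mixture of
$\chi_0^2$, with probability $\lambda_0/2$, and of the laws $\chi^2_{j+1}$, $j\ge0$, with
probabilities
\[
e^{-\Delta^2/2}\,\frac{\Delta^jE|Z_1|^j}{2\,j!}=\frac{\lambda_j+\lambda_{j+1}}2 .
\]
It follows that $\sum_k\lambda_k=1$ and that
$(Z_1+\Delta)_+^2\eqd(Z_1)_+^2+N_\Delta$.

Let $U\sim N(0,1)$ be independent of $N_\Delta$. If $U_+^2+N_\Delta>0$, put
$U'=(U_+^2+N_\Delta)^{1/2}$. On the complementary event, $U$ has the law $N(0,1)$
conditioned on $(-\infty,0]$. There, let $U'$ be its quantile transform to $N(\Delta,1)$
conditioned on $(-\infty,0]$. The second conditional law is stochastically larger, as
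its likelihood ratio is increasing. Altogether,
\[
U'\sim N(\Delta,1),\qquad U'\ge U,\qquad (U')_+^2-U_+^2=N_\Delta .
\]
Write $\Sigma^{1/2}b=\Delta u$ with a unit vector $u\in\mathcal C$. Any two elements of
$\mathcal C$ have a non-negative inner product, so $u^T\Pi(x)\ge0$. Also
$u^T\Pi(x)=u^Tx-u^TR(x)\ge u^Tx$. For $x\perp u$ we therefore have
\[
\frac{\mathrm d}{\mathrm dt}|\Pi(x+tu)|^2=2u^T\Pi(x+tu)\ge2t_+ .
\]
Let $X$ be standard normal on $u^\perp$ and independent of $(U,N_\Delta)$. Integration
from $U$ to $U'$ gives
\[
|\Pi(X+U'u)|^2\ge|\Pi(X+Uu)|^2+N_\Delta .
\]
The left side is distributed as $S_b$. The first term on the right is distributed as
$S_0$ and is independent of $N_\Delta$.\qed

\subsection{Proof of Theorem \ref{thm:proj}}

\emph{Upper bound.} Take the weights from the proof of Theorem~\ref{thm:maximin}(b),
let $\Sigma\to I$, and put $b=(\Delta,0,\dots,0)^T$. Since $S(x,\Gamma)$ is jointly
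continuous for positive definite $\Gamma$, the laws of $S_0$ and $S_b$ converge to those
in the orthogonal problem. The limiting distribution functions are continuous and
strictly increasing on $(0,\infty)$. So $q\to c_m$ and $\pi(b)\to p_m(\Delta)$, which
proves $\pi_m\le p_m$.

For the lower bounds we may assume $\|w_b\|=\Delta$, because $p_m$ is increasing. By
Theorem~\ref{thm:add},
\begin{equation}\label{eq:red}
\pi(b)\ge P(S_0+N_\Delta>q),\qquad p_m(\Delta)=P(S^\perp+N_\Delta>c_m).
\end{equation}

(a) We first check that $v_0,\dots,v_m$ is log-concave. For $m=2,3$ we have
$v_0v_2\le1/16\le v_1^2$. Indeed $v_1=1/2$ if $m=2$, and $v_1=1/2-v_3\ge1/3$ by
\eqref{eq:v} if $m=3$. For $m=3$, the spherical triangle cut out by $\mathcal C$ has area
$4\pi v_3$ and perimeter $4\pi v_2$. The isoperimetric inequality on the sphere gives
$v_2^2\ge v_3(1-v_3)\ge v_1v_3$.

The variable $S_0+N_\Delta$ is a chi-square mixture with probabilities
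$v'_k=\sum_j\lambda_jv_{k-j}$, where $v_k=0$ for $k\notin\{0,\dots,m\}$. By
log-concavity, $v_{k-j}/v_k$ is non-decreasing in $k\in\{0,\dots,m\}$. Thus
$v_kv'_l\ge v_lv'_k$ for $k<l$. Let $f_k$, $f$ and $\bar f$ be the densities of
$\chi^2_k$, $S_0$ and $S_0+N_\Delta$ with respect to Lebesgue measure plus a unit mass
at zero. The $f_k$ have monotone likelihood ratios, so for $0\le x<x'$
\[
f(x)\bar f(x')-f(x')\bar f(x)
=\sum_{k<l}(v_kv'_l-v_lv'_k)\bigl[f_k(x)f_l(x')-f_l(x)f_k(x')\bigr]\ge0 .
\]
Hence $x\mapsto\mathbf 1\{x>q\}$ is a most powerful level $\alpha$ test of the law of
$S_0$ against the law of $S_0+N_\Delta$. By Theorem~\ref{thm:null}(c),
$x\mapsto P(x+W>c_m)$ is another test of level $\alpha$ for this problem, and its power
is $P(S^\perp+N_\Delta>c_m)$. With \eqref{eq:red} we obtain $\pi(b)\ge p_m(\Delta)$.

(b) Below, $O(\cdot)$ hides constants that depend only on $\alpha$. We may assume that
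$m$ exceeds such a constant. By \eqref{eq:red} it is enough to prove
\begin{equation}\label{eq:disp}
P(S_0\le q-x)\le P(S^\perp\le c_m-x)+O(m^{-1/2})\quad\text{uniformly in }x\ge0 .
\end{equation}
We use the following central limit theorem \citep[Theorem 2.1]{GNP}, see also
\cite{HSS}. For every non-zero closed convex cone, the standardized law of
$|\Pi(Z)|^2$ is within $K_0(E|\Pi(Z)|^2)^{-1/2}$ of $N(0,1)$ in total variation, where
$K_0$ is an absolute constant. Apply it to the orthant, first at $c_m$ and then at
$c_m-x$. With $\sigma_m^2=5m/4$ this gives
\[
P(S^\perp\le c_m-x)=\Phi(z_{1-\alpha}-x/\sigma_m)+O(m^{-1/2}).
\]

Suppose that $4q>\sigma_m^2$. Then $ES_0\ge\alpha q>5\alpha m/16$, and the same argument
shows
\[
P(S_0\le q-x)=\Phi\bigl(z_{1-\alpha}-x/\sqrt{\var S_0}\bigr)+O(m^{-1/2}).
\]
So \eqref{eq:disp} follows from Theorem~\ref{thm:null}(b).

Suppose that $4q\le\sigma_m^2$. Only $x\le q$ needs attention. Put
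$h=\sqrt q-\sqrt{q-x}\ge x/(2\sqrt q)\ge x/\sigma_m$. Since $|\Pi|$ is $1$-Lipschitz, the
$h$-neighbourhood of $\{|\Pi|^2\le q-x\}$ lies in $\{|\Pi|^2\le q\}$, which has Gaussian
measure $1-\alpha$. The Gaussian isoperimetric inequality \citep{LT} gives
$P(S_0\le q-x)\le\Phi(z_{1-\alpha}-h)\le\Phi(z_{1-\alpha}-x/\sigma_m)$. Again
\eqref{eq:disp} follows.\qed

\subsection{Proof of Theorem \ref{thm:many}}

We have $(Z_1+\Delta_m)_+^2/\sqrt m\to t$ in probability, and
$(S^\perp-m/2)/\sqrt{5m/4}$ is asymptotically standard normal. Hence
$p_m(\Delta_m)\to\Phi(t\sqrt{4/5}-z_{1-\alpha})$, and Theorem~\ref{thm:proj}(b) gives the
second limit.

For the first, choose $a>0$ such that the minimum defining $\nu$ is attained at $a^2$.
The variables $V_r=e^{aZ_r-a^2/2}$ have mean $1$ and variance $e^{a^2}-1=\nu a^4$.
Consider the level $\alpha$ test that rejects for large values of
\[
M(x)=\frac1{a^2\sqrt{\nu m}}\sum_{r=1}^m\bigl(e^{ax_r-a^2/2}-1\bigr).
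\]
Its critical value tends to $z_{1-\alpha}$. Since $M$ is increasing in each coordinate,
it suffices to consider sequences $\theta\ge0$ with $|\theta|^2=t\sqrt m$. For these,
\[
M(Z+\theta)=M(Z)+\sum_rk_rV_r,\qquad
k_r=\frac{e^{a\theta_r}-1}{a^2\sqrt{\nu m}}\ge\sqrt{\frac\nu m}\,\theta_r^2 .
\]
If $\max_r\theta_r\le m^{1/8}$, then $\sqrt{\nu/m}\sum_r\theta_r^2V_r$ has mean
$t\sqrt\nu$ and variance $O(m^{-1/4})$. If $\max_r\theta_r>m^{1/8}$, then
$\max_rk_r\to\infty$, and $\sum_rk_rV_r\to\infty$ in probability. Passing to
subsequences, we get $\liminf_mP_m(\Delta_m)\ge\Phi(t\sqrt\nu-z_{1-\alpha})$.

Conversely, fix $t'>t$. Let the $\theta_r$ be independent, equal to $a$ with
probability $\delta=t'/(a^2\sqrt m)$ and to $0$ otherwise. Then $|\theta|\ge\Delta_m$
with probability tending to one. Under $\theta=0$, the log-likelihood ratio of this
mixture is
\[
\sum_r\log\bigl(1+\delta(V_r-1)\bigr)
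=\delta\sum_r(V_r-1)-\frac{\delta^2}2\sum_r(V_r-1)^2+o_P(1).
\]
It converges in distribution to $N(-\tau^2/2,\tau^2)$ with $\tau=t'\sqrt\nu$. By the
Neyman--Pearson lemma and Le Cam's third lemma,
$\limsup_mP_m(\Delta_m)\le\Phi(\tau-z_{1-\alpha})$. Letting $t'\downarrow t$ completes
the proof.\qed

\end{document}
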